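# When Is Value Decomposition Globally Optimal under Gradient Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Value decomposition (VD) obtains decentralized policies by imposing the Individual-Global-Max (IGM) constraint on a joint Q-function. Ye et al. showed that every complete VD architecture has suboptimal local minima on some tasks. We ask whether a well-chosen architecture and initialization can avoid them.

For a fixed target they can. We construct a smooth, complete IGM architecture, of size exponential in the number of agents, and one initialization from which exact gradient flow solves every nonnegative one-step game with a unique optimum.

For noisy or bootstrapped targets, we prove impossibility theorems that hold for every initialization of the network. Among continuous IGM architectures with bounded, Lipschitz gradients, sampled Q-learning can converge almost surely on a linear class of games containing the additive games only if the class contains nothing else. For arbitrary continuous IGM architectures, we consider warm-started descent that converges between target updates, with bootstrap values starting at zero. On some two-step task, any such learner finds the optimum with probability exponentially small in the number of agents. If it solves its first regression problem and its targets move slowly enough, it typically keeps a uniformly random policy on a slight perturbation of any many-agent task with state-based rewards.

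Finally, resetting our architecture at each target update and breaking ties randomly gives global optimality on every finite discounted multi-agent MDP with nonnegative rewards.

## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents are usually trained together and deployed separately. VD supports this by learning a joint Q-function together with one local Q-function per agent. The IGM constraint requires locally greedy actions to maximize the joint function. VDN [2] and QMIX [3] meet it by restricting the joint function. QPLEX [5] and QFIX [7] meet it while representing essentially all joint functions.

With such an expressive class, fitted Q-iteration is globally optimal if each regression problem is solved exactly [6]. Ye et al. [1] observed that gradient descent need not solve these problems. For every complete architecture, they construct a matrix game and finitely many suboptimal local minimizers. Gradient descent fails when started at one of them.

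This does not decide whether VD can have an optimality guarantee, since a loss may have bad local minima that training never meets. The question for a designer is whether *some* architecture and *some* initialization work on all tasks. We show that the answer depends on whether the regression target is available from the start.

**A fixed target can be learned.** There is a smooth, complete IGM architecture for which exact gradient flow, from one fixed initialization, solves every nonnegative one-step game with a unique optimum (Theorem 5.1). Local minima alone therefore do not rule out VD.

**A noisy target cannot be learned almost surely.** Tabular Q-learning converges almost surely [16]. Take a linear class of one-step games that contains the additive games. A continuous IGM architecture with bounded, Lipschitz gradients can retain this guarantee on the class if and only if every game in it is additive (Theorem 4.1). One pairwise interaction is enough to lose it.

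**A bootstrapped target defeats warm-started descent.** Consider any continuous IGM architecture and any descent method that converges between target updates, with bootstrap values starting at zero. For $n\ge3$ agents, there is a deterministic two-step task on which its probability of ever finding the optimum is exponentially small in $n$ (Theorem 4.3). For learners that solve their first regression problem and update targets slowly enough, freezing is typical among many-agent tasks with perturbed state-based rewards (Theorem 4.4).

**Resets restore optimality.** With a reset at each target update and random tie-breaking, our architecture solves every finite discounted multi-agent MDP with nonnegative rewards (Theorem 5.2).

The negative results share one mechanism. Continuous local Q-functions can change the greedy joint action only by passing through ties between neighboring joint actions. IGM copies each such tie into the joint Q-function. A learner that has correctly learned that miscoordination is costly must unlearn this before it can change its policy, and descent does not let it.

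## 2 Related Work

**Value decomposition and IGM.** IGM was formulated by Son et al. [4]. Much later work concerns which joint functions an architecture can represent [5, 7, 8]. Wang et al. [6] prove global convergence of IGM factorization under exact loss minimization. Theorem 4.3 shows that warm-started descent to the best fit for the current greedy policy cannot replace their exact minimization, for any continuous architecture.

**Optimization of value decomposition.** The closest result is the suboptimality theorem of Ye et al. [1]. We use their cones of joint functions with a prescribed maximizer, and the projections onto these cones. They start the learner at such a projection. We show that training puts the learner in a wrong cone and keeps it there. Wan et al. [9] and Tao et al. [10] analyze transitions and stable points of the greedy action for particular factorizations. Hu et al. [11] remove the architectural constraint and study the stability of zero-loss equilibria. Our negative results quantify over architectures and initializations together.

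**Lock-in, resets, and programmed gradient descent.** Lemma A.3 is a lock-in estimate of the kind familiar in stochastic approximation [14]. Resets are an empirical remedy for overcommitment to early data [13], and loss of plasticity has been reported in VD networks [12]. We identify a cause that comes from IGM itself. The idea of designing an architecture so that gradient descent executes a chosen computation appears in Abbe and Sandon [15]. Our construction must also satisfy IGM at every parameter value.

## 3 Preliminaries

### 3.1 RL Models

A multi-agent MDP (MMDP) has a finite state space $\mathcal S$, $n\ge2$ agents, a finite individual action set $\mathcal A$ with $|\mathcal A|\ge2$, a reward $r(s,a)$, a transition kernel $P(\cdot|s,a)$, and a discount $\gamma\in(0,1)$. The kernel may have total mass less than one. The remaining mass ends the episode.

There are $N=|\mathcal A|^n$ joint actions. Two are *neighbors* if they differ in exactly one agent's action. A *one-step game* is a table $T\in\mathbb R^N$ of expected payoffs. It is *additive* if $T(a)=\sum_iT_i(a_i)$. We write $\|\cdot\|$ for the Euclidean norm and omit the state in one-step games.

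### 3.2 Value Decomposition

**Definition 3.1.** A *continuous IGM architecture* consists of functions $Q(s,a;\theta)$ and $Q_i(s,a_i;\theta)$, continuous in $\theta\in\mathbb R^p$, such that for all $s$ and $\theta$,
$$
G(s;\theta):=\prod_{i=1}^n\arg\max_{a_i}Q_i(s,a_i;\theta)\ \subseteq\ \arg\max_aQ(s,a;\theta).
$$
We call $G(s;\theta)$ the *greedy set*. The architecture is *complete* if $Q$ can represent every table.

This is the form of IGM used in [1]. Parameters may be shared across agents and states in any way.

For a deterministic joint policy $\pi$, define the closed convex cone
$$
K_\pi=\{f:\ f(s,\pi(s))\ge f(s,a)\text{ for all }s,a\}.
$$
Let $\Pi_\pi$ be the Euclidean projection onto $K_\pi$. Thus $\Pi_\pi y$ is the best fit to $y$ that IGM allows when $\pi$ is greedy.

### 3.3 Two Training Models

**Sampled Q-learning.** Fix a one-step game $T\in(0,1)^N$. At time $t$ the agents draw a joint action $a_t$, receive $R_t\sim\mathrm{Bernoulli}(T(a_t))$, and update
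$$
\theta_{t+1}=\theta_t+\alpha_t\big(R_t-Q(a_t;\theta_t)\big)\nabla Q(a_t;\theta_t).
$$
The law of $\theta_0$ is arbitrary but does not depend on the game.

**Assumption 3.2.**

1. The architecture is a continuous IGM architecture. For some $B$, each $\nabla Q(a;\cdot)$ has norm at most $B$ and is $B$-Lipschitz.
2. The steps are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
3. Given the past, $a_t$ has a law $d(\cdot\,|\,G(\theta_t))$ whose probabilities are all at least $d_{\min}>0$.

The last condition covers uniform exploration and $\epsilon$-greedy exploration with fixed $\epsilon$.

**Descent with a target network.** Fix $\tau\in(0,1]$ and set $V_0=0$. Round $k\ge1$ has the target
$$
y_k(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_{k-1}(s').
$$
The learner moves from $\theta_{k-1}$ to $\theta_k$, and then
$$
V_k(s)=(1-\tau)V_{k-1}(s)+\tau\max_aQ(s,a;\theta_k).
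$$
The case $\tau=1$ is fitted Q-iteration.

**Definition 3.3.** A *descent learner* chooses $\theta_0$ and its moves using its own randomness and the targets shown so far. In round $k$ it follows a continuous path from $\theta_{k-1}$ to $\theta_k$ on which
$$
\|Q(\theta)-y_k\|\le\|Q(\theta_{k-1})-y_k\|.
$$
It is *$\xi$-converged* if every round ends with $\|Q(\theta_k)-\Pi_\pi y_k\|\le\xi$ for some greedy policy $\pi$ of $\theta_k$.

Gradient flow is a descent learner. So is small-step gradient descent on a smooth loss, with iterates joined by segments. The definition even permits an unlimited search over paths.

Being converged does not require finding the best greedy policy. For example, in QPLEX or QFIX with tabular mixing weights, fix local Q-functions with a unique greedy policy $\pi$. Training the mixer to its optimum then approaches $\Pi_\pi y_k$.

## 4 Suboptimality of VD from Every Initialization

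A matrix game shows the obstruction.

| First target | 0 | 1 |
|---|---|---|
| **0** | 1 | 0 |
| **1** | 0 | 0.9 |

| Revised target | 0 | 1 |
|---|---|---|
| **0** | 1 | 0 |
| **1** | 0 | 1.1 |

*Table 1: A small revision moves the optimum from $(0,0)$ to $(1,1)$.*

Suppose the learner has fitted the first target. Its squared error on the revised target is $0.04$. When its greedy set first changes, that set contains $(0,0)$ and one of its neighbors. IGM forces their joint values to be equal, although their targets are $1$ and $0$. The squared error at that moment is at least $1/2$, so descent never gets there.

The starting point in this example is the correct solution of the previous problem. The following theorems show that noise and bootstrapping produce such revisions. Their proofs are in Appendix A.

### 4.1 Suboptimality with Sampled Rewards

**Theorem 4.1.** *Let $\mathcal T\subseteq\mathbb R^N$ be a linear space containing all additive tables. Consider sampled Q-learning under Assumption 3.2.*

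1. *If every table in $\mathcal T$ is additive, then VDN with tabular local Q-functions satisfies $Q(\theta_t)\to T$ almost surely on every $T\in\mathcal T\cap(0,1)^N$.*
2. *Otherwise there are two games $T,T'\in\mathcal T\cap(0,1)^N$ with unique optima, depending only on $\mathcal T$ and $d_{\min}$, such that the following holds for every architecture, initialization and step sequence. If $Q(\theta_t)\to T$ with positive probability on $T$, then with positive probability on $T'$ the greedy action is eventually constant and suboptimal.*

In the second case, no architecture learns the correct values almost surely on both games. This applies to the payoffs of any coordination graph with at least one edge.

When all games are allowed, the failure probability can be close to one. Identify $\mathcal A$ with the integers modulo $|\mathcal A|$ and put
$$
C_0=\Big\{a:\sum_ia_i=0\Big\},\qquad T_0=\tfrac14+\tfrac12\mathbf 1_{C_0}.
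$$

**Theorem 4.2.** *Suppose Assumption 3.2 holds and $Q(\theta_t)\to T_0$ almost surely on $T_0$. For every $\epsilon>0$ there are $z\in C_0$ and $\delta>0$ such that, on the game $T_0+\delta\mathbf 1_{\{z\}}$, the greedy action is eventually constant and suboptimal with probability at least $1-|\mathcal A|^{1-n}-\epsilon$.*

### 4.2 Suboptimality with Bootstrapped Targets

Bootstrapping revises the target even when there is no noise.

**Theorem 4.3.** *Let $n\ge3$. There is a family of*
$$
M\ge\max\{2,\ |\mathcal A|^{n-2}/n^2\}
$$
*deterministic two-state, two-step MMDPs with the following property. For every continuous IGM architecture, every $\tau\in(0,1]$, and every $0.01$-converged descent learner, there is a task in the family on which, with probability at least $1-1/M$, every greedy policy of every $\theta_k$, $k\ge1$, is suboptimal by at least $\gamma/25$ at the initial state.*

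The next theorem shows that, with slow target updates, no special transition structure is needed. Take any kernel $P$ and any state-based reward $r_0:\mathcal S\to[0,1]$. Perturb the reward to
$$
r(s,a)=r_0(s)+\sigma\zeta(s,a),
$$
where $\sigma\in(0,1]$ and the $\zeta(s,a)$ are independent and uniform on $[0,1]$. Let $\pi_0(s)=\arg\max_ar(s,a)$. This is a uniformly random deterministic policy, whatever $P$ and $r_0$ are.

**Theorem 4.4.** *Fix $|\mathcal S|$, $|\mathcal A|$, $\gamma$ and $\sigma$. There is $c_0>0$ such that, for every $n$, $P$ and $r_0$, the following holds with probability $1-O(1/n)$ over $\zeta$. Let*
$$
\xi\le c_0n^{-4},\qquad \tau\le c_0n^{-4}N^{-1/2}.
$$
*On any continuous IGM architecture, every $\xi$-converged descent learner whose unique greedy policy after round 1 is $\pi_0$ has the unique greedy policy $\pi_0$ after every round. The constants do not depend on $P$ or $r_0$.*

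The first target is $r$, so the hypothesis on round 1 says that the learner solves its first regression problem. Such a learner never improves its policy afterwards. This holds even if a single agent controls all transitions.

## 5 A Globally Optimal Value Decomposition

### 5.1 The Architecture on One-Step Games

**Theorem 5.1.** *There is a complete, $C^\infty$ IGM architecture with $O(N)$ parameters and an initialization $\theta^\circ$ with the following property. For every $T\in[0,\infty)^N$ with a unique maximizer $a^*$, gradient flow on $\frac12\|Q(\theta)-T\|^2$ from $\theta^\circ$ converges to a parameter with $Q(\theta)=T$. After a finite time, its greedy set is always $\{a^*\}$.*

Section 4 suggests the design: the learner must choose its joint action before it fits the payoffs. We start all values far below the payoffs. Raising them lowers the loss, and we use this motion to drive a clock. While the clock runs, small perturbations of $Q$ record the order of the payoffs. The architecture then passes through constant tables, where IGM permits any greedy action, and selects the recorded winner.

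Fix three distinct joint actions $z_1,z_2,z_3$. The parameters are a clock $c\in\mathbb R$, scores $x_j(b)$ for $j\in\{1,2,3\}$ and $b\ne z_j$, and weights $w\in\mathbb R^N$. The initialization $\theta^\circ$ is $c=0$, $x=0$, $w=\mathbf 1$.

We use the following smooth functions.

- $\psi(t)=e^{t-1/t}$ for $t>0$, and $\psi(t)=0$ otherwise. Note that $\psi'\ge\psi$.
- $\beta_j$ is positive on $(j-1,j)$ and zero elsewhere, with $|\beta_j'|\le e^{-3}/4$.
- $\rho$ is zero on $(-\infty,-4]$, positive elsewhere, and equal to one on $[-1,\infty)$, with $0\le\rho'\le1/2$.

Define
$$
g_a(x)=\prod_{j:\,z_j\ne a}\ \prod_{b\notin\{a,z_j\}}\psi\big(x_j(a)-x_j(b)\big),
\qquad
u=-4-e^{-c}+\psi(c-3)\sum_ag_a(x).
$$
Any two joint actions are compared by some $x_j$, so at most one $g_a(x)$ is positive. Call that action $\hat a$ when it exists. The architecture is
$$
Q(b;\theta)=u+\sum_{j:\,z_j\ne b}\beta_j(c)\big(\tanh x_j(b)-1\big)-\rho(u)\,w(b)^2\,\mathbf 1\{b\ne\hat a\},\tag{1}
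$$
$$
Q_i(b_i;\theta)=\sum_j\beta_j(c)\,\mathbf 1\{b_i=(z_j)_i\}+\rho(u)\,\mathbf 1\{b_i=\hat a_i\}.\tag{2}
$$
If $\hat a$ does not exist, then $\rho(u)=0$ and the last terms are read as zero. One further parameter, which never moves during training, gives completeness. Appendix B has the details.

### 5.2 Extending the Guarantee to MMDPs

**Algorithm 1: VD with resets.** Use one copy of (1)–(2) per state and set $V_0=0$. Fix positive numbers $\epsilon_k\to0$. In round $k$:

1. Form $y_k$ and add independent $\mathrm{Uniform}[0,\epsilon_k]$ noise to its entries.
2. Reset every copy to $\theta^\circ$.
3. Let $\theta_k$ be the limit of gradient flow on the squared error to the perturbed target.
4. Update $V_k$ as in Section 3.3.

**Theorem 5.2.** *On every finite discounted MMDP with nonnegative rewards, and for every $\tau\in(0,1]$, Algorithm 1 satisfies $Q(\theta_k)\to Q^*$ almost surely. Its decentralized greedy policy is optimal for all large $k$.*

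For small enough $\epsilon_k$, Algorithm 1 is $0.01$-converged. It then meets every hypothesis of Theorem 4.3 except that it does not descend from its previous parameters.

## 6 Conclusion

Bad local minima do not by themselves prevent VD from being globally optimal, since a suitable architecture avoids them when the target is fixed. The obstacle is that a continuous IGM architecture, trained by descent, cannot revise a choice between separated joint actions once it has fitted the low payoffs between them. Noise and bootstrapping both call for such revisions.

In our two training models, changing the mixing network or the initialization cannot remove this obstacle. A discontinuity can. Algorithm 1 places it in the parameters. The distillation step of Ye et al. [1] places it in the map from learned parameters to decentralized actions. Appendix C discusses the scope of the results.

## A Omitted Proofs in Section 4

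### A.1 Some Lemmas for Greedy Sets and Projections

**Lemma A.1.** *Let $\theta(t)$, $t\in[0,1]$, be a continuous path in a continuous IGM architecture.*

*(a) Fix $s$. Join two neighboring joint actions by an edge if both belong to $G(s;\theta(t))$ for some $t$. Then all the sets $G(s;\theta(t))$ lie in one connected component of this graph.*

*(b) Suppose $\pi$ is the unique greedy policy at time $0$, but not at all times. Then at some time $Q(\theta(t))\in K_\pi$ and $Q(s,\pi(s);\theta(t))=Q(s,a';\theta(t))$ for some state $s$ and some neighbor $a'$ of $\pi(s)$.*

*Proof.* Strict inequalities between local Q-values persist under small changes of $t$. Hence $G(s;\theta(t'))\subseteq G(s;\theta(t))$ for all $t'$ near $t$.

(a) Each greedy set is a nonempty product set, so it is connected in the graph. By the inclusion above, its component is locally constant in $t$, and therefore constant.

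(b) The times at which $\pi$ is the unique greedy policy form an open set, so there is a first time $t>0$ outside it. By continuity, $\pi$ is still greedy at $t$. At some state the greedy set has a second element. Being a product set, it contains a neighbor of $\pi(s)$. IGM gives both conclusions. ∎

**Lemma A.2.** *Fix a table $y$ and a policy $\pi$. Let $v(s)$ be the unique solution of*
$$
v(s)-y(s,\pi(s))=\sum_{b\ne\pi(s)}\big(y(s,b)-v(s)\big)_+.\tag{3}
$$
*Then $y(s,\pi(s))\le v(s)\le\max_by(s,b)$. The table $\Pi_\pi y$ equals $v(s)$ at $(s,\pi(s))$ and $\min\{y(s,b),v(s)\}$ at other entries $(s,b)$. If $f\in K_\pi$ and $f(s,a')=f(s,\pi(s))$ for some $a'\ne\pi(s)$, then*
$$
\|f-y\|^2\ge\|\Pi_\pi y-y\|^2+\tfrac12\big(v(s)-y(s,a')\big)_+^2.
$$

*Proof.* Given the value $v$ at $(s,\pi(s))$, the best admissible value at $(s,b)$ is $\min\{y(s,b),v\}$. It remains to minimize the strictly convex function
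$$
(v-y(s,\pi(s)))^2+\sum_{b\ne\pi(s)}(y(s,b)-v)_+^2.
$$
Its stationarity condition is (3), which also gives the bounds on $v(s)$.

Since $K_\pi$ is convex, $\|f-y\|^2\ge\|\Pi_\pi y-y\|^2+\|f-\Pi_\pi y\|^2$. The two tied entries of $f$ differ by $(v(s)-y(s,a'))_+$ in $\Pi_\pi y$. They contribute at least half the square of this difference to $\|f-\Pi_\pi y\|^2$. ∎

### A.2 The Suboptimality Theorems for Sampled Rewards

Let $\mathcal F_t$ be generated by $\theta_0$ and the samples before time $t$.

**Lemma A.3.** *Suppose Assumption 3.2 holds and $T(a)\ge T(a')+\Delta$ for every neighbor $a'$ of $a$, where $\Delta>0$. On the event $G(\theta_t)=\{a\}$,*
$$
\Pr\big[G(\theta_k)\ne\{a\}\text{ for some }k\ge t\mid\mathcal F_t\big]
\le\frac{16\|Q(\theta_t)-T\|_\infty^2}{d_{\min}\Delta^2}+\omega_t.
$$
*Here $\omega_t\to0$ depends only on $B$, $\Delta$, $d_{\min}$ and the steps.*

*Proof.* We may assume $2B^2\alpha_k\le\Delta/4$ for all $k\ge t$, taking $\omega_t=1$ for earlier $t$. Put
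$$
L(\theta)=\tfrac12\sum_bd(b\,|\,\{a\})\big(Q(b;\theta)-T(b)\big)^2,\qquad \lambda=d_{\min}\Delta^2/32.
$$
Let $\nu$ be the first $k\ge t$ with $L(\theta_k)\ge\lambda$.

Suppose $t\le k<\nu$ and $G(\theta_k)=\{a\}$. Then $\|Q(\theta_k)-T\|_\infty<\Delta/4$, so the update has norm at most $2B\alpha_k$. On the segment from $\theta_k$ to $\theta_{k+1}$ we therefore have $\|Q-T\|_\infty<\Delta/2$. No neighbor ties with $a$ on this segment, and Lemma A.1(b) gives $G(\theta_{k+1})=\{a\}$. So it suffices to bound $\Pr[\nu<\infty\mid\mathcal F_t]$.

On the same segment, $\nabla L$ is $(B^2+B)$-Lipschitz. The conditional mean of the update is $-\alpha_k\nabla L(\theta_k)$. Thus, with $B'=2B^2(B^2+B)$,
$$
\mathbb E[L(\theta_{k+1})\mid\mathcal F_k]\le L(\theta_k)+B'\alpha_k^2\qquad(t\le k<\nu).
$$
It follows that $L(\theta_{k\wedge\nu})+B'\sum_{j\ge k\wedge\nu}\alpha_j^2$ is a nonnegative supermartingale. The maximal inequality gives
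$$
\Pr[\nu<\infty\mid\mathcal F_t]\le\frac{L(\theta_t)}{\lambda}+\frac{B'}{\lambda}\sum_{j\ge t}\alpha_j^2.
$$
Finally, $L(\theta_t)\le\frac12\|Q(\theta_t)-T\|_\infty^2$. ∎

**Proof of Theorem 4.1.** *Part 1* is the standard argument for linear regression. Write VDN as $Q(\theta)=\Phi\theta$ and condition on $\theta_0$. Choose $\theta^*$ with $\Phi\theta^*=T$ and $\theta_0-\theta^*$ in the row space of $\Phi$. All updates lie in this row space. For $X_t=\|\theta_t-\theta^*\|^2$ and some constants $c_1,c_2>0$, expanding the square gives
$$
\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+c_2\alpha_t^2)X_t-c_1\alpha_tX_t+c_2\alpha_t^2.
$$
The Robbins–Siegmund theorem [17] states that a nonnegative process satisfying this inequality, with $\sum_t\alpha_t^2<\infty$, almost surely converges and has $\sum_t\alpha_tX_t<\infty$. Since $\sum_t\alpha_t=\infty$, the limit is zero.

*Part 2.* We construct the two games and then transfer an event from one to the other.

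Take a non-additive $f\in\mathcal T$. There are two agents, two actions for each, and fixed actions for the others, on which
$$
f(00)+f(11)-f(01)-f(10)\ne0.
$$
Otherwise the effect of each agent's action would be independent of the others, and $f$ would be additive. Relabel so that this quantity is positive.

After subtracting an additive table, these four entries satisfy $f(00)=f(11)>f(01)=f(10)$. Subtract a large constant for each agent whose action lies outside this $2\times2$ subgame. This is another additive change. After scaling and shifting, we obtain $\bar T\in\mathcal T\cap(1/4,3/4)^N$ with exactly two maximizers $a,b$, which are not neighbors. All other entries are lower by at least $2\Delta$, for some $\Delta>0$.

Choose an agent $i$ with $a_i\ne b_i$. Put $\delta=\Delta\sqrt{d_{\min}}/16$ and
$$
T(z)=\bar T(z)+\delta\mathbf 1\{z_i=a_i\},\qquad
T'(z)=\bar T(z)+\delta\mathbf 1\{z_i=b_i\}.
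$$
The unique optimum of $T$ is $a$, with gap $\delta$, and that of $T'$ is $b$. In $T'$, the action $a$ still exceeds each of its neighbors by at least $\Delta$.

Suppose $Q(\theta_t)\to T$ with positive probability on $T$. For all large $t$, the event
$$
E_t=\{\|Q(\theta_t)-T\|_\infty<\delta/2\}
$$
then has positive probability on $T$. Both games have all reward probabilities in $(0,1)$, so the laws of their finite histories are mutually absolutely continuous. Hence $E_t$ has positive probability on $T'$ too.

On $E_t$, IGM gives $G(\theta_t)=\{a\}$, and $\|Q(\theta_t)-T'\|_\infty\le2\delta$. By Lemma A.3, the conditional probability on $T'$ that the greedy set ever changes is at most $1/4+\omega_t$. This is less than one for large $t$. ∎

**Proof of Theorem 4.2.** The set $C_0$ has $|\mathcal A|^{n-1}$ elements, no two of which are neighbors. Fix $\eta\in(0,1/4)$. Choose $t$ so that $\omega_t\le\eta$ for $\Delta=1/2$, and so that the event $E=\{\|Q(\theta_t)-T_0\|_\infty\le\eta\}$ has probability at least $1-\eta$ on $T_0$.

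On $E$, the greedy set is a product set contained in $C_0$, and hence a singleton. Choose $z\in C_0$ for which $G(\theta_t)=\{z\}$ has probability at most $|\mathcal A|^{1-n}$ on $T_0$. Choose $\delta\le\eta$ so small that the histories up to time $t$ on $T_0$ and on $T_0+\delta\mathbf 1_{\{z\}}$ are within $\eta$ in total variation.

On the perturbed game, Lemma A.3 now shows that the learner stays forever at an element of $C_0\setminus\{z\}$ with probability at least
$$
1-|\mathcal A|^{1-n}-3\eta-256\eta^2/d_{\min}.
$$
Take $\eta$ small. ∎

### A.3 The Suboptimality Theorems for Bootstrapped Targets

**Proof of Theorem 4.3.** We construct tasks with a common first target, and then show that round 1 determines which of them the learner can solve.

*The tasks.* Let $C$ be a maximal set of joint actions at pairwise Hamming distance at least $3$, chosen to contain at least two elements. Put $M=|C|$. The balls of radius $2$ around $C$ cover $\mathcal A^n$, and each has at most $(n|\mathcal A|)^2$ elements. So $M\ge|\mathcal A|^{n-2}/n^2$.

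For $z\in C$, the task $\mathcal M_z$ starts in $s_0$, where the reward is $\mathbf 1_C(a)$. The action $z$ leads to a state $s_1$, and all other actions end the episode. At $s_1$, every action pays $1/25$ and ends the episode. Every action other than $z$ at $s_0$ is suboptimal by at least $\gamma/25$.

The target $y_1=r$ is the same for all $z$. At $s_1$ the target is always the constant $1/25$, which every projection leaves unchanged. With $\xi=0.01$, this gives $V_k(s_1)\in[0,0.05]$ for all $k$. Only the target entry $(s_0,z)$ varies, so
$$
\|y_k-y_l\|\le0.05\qquad\text{for all }k,l.
$$

*The error available to the learner.* For every $\pi$,
$$
\operatorname{dist}(y_1,K_\pi)\le D_1:=\sqrt{M/(M+1)}.
$$
Indeed, the distance is zero if $\pi(s_0)\in C$. Otherwise, replace the entries on $C\cup\{\pi(s_0)\}$ by $M/(M+1)$. Convergence in round $k-1$ and descent in round $k$ now imply that, throughout every round $k\ge2$,
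$$
\|Q-y_1\|\le\xi+D_1+3(0.05)=D_1+0.16.\tag{4}
$$

*The error needed to move.* Suppose two actions outside $C$ are both greedy at $s_0$, with common value $v$. By IGM,
$$
\|Q-y_1\|^2\ge2v^2+M(1-v)_+^2\ge\frac{2M}{M+2}=:D_2^2.
$$
For $M\ge2$ we have $D_1\ge\sqrt{2/3}$ and $D_2/D_1\ge\sqrt{3/2}$. Thus $D_2-D_1\ge1-\sqrt{2/3}>0.18$, which contradicts (4).

*Conclusion.* From $\theta_1$ onward, every edge in Lemma A.1(a) at $s_0$ has an endpoint in $C$. Elements of $C$ are at distance at least $3$, so each component of the graph of all such edges contains at most one of them. The greedy sets stay in the component determined by $\theta_1$. The law of $\theta_1$ does not depend on $z$. Hence some $z$ lies in that component with probability at most $1/M$. ∎

**Proof of Theorem 4.4.** Set
$$
W=\frac3{1-\gamma},\qquad \kappa=n^{-2},\qquad \mu=\sigma\kappa.
$$
We may assume that $n$ is large and $\xi\le1$. By Lemma A.2, $\Pi_\pi$ does not increase the sup norm. Induction gives $\|V_k\|_\infty\le W$ and $\|y_k\|_\infty\le W-1$.

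*Step 1: neighbors of $\pi_0$ have many better substitutes.* At each state, group the joint actions by rounding their transition probabilities down to multiples of $\mu/(W|\mathcal S|)$. There are at most $(1+W|\mathcal S|/\mu)^{|\mathcal S|}$ classes, a polynomial in $n$. Transition vectors in one class are within $\mu/W$ in $\ell_1$. Call a class *large* if it has at least $\sqrt N$ members.

With probability $1-O(1/n)$, the following hold at every state $s$.

1. Every neighbor $a'$ of $\pi_0(s)$ has $\zeta(s,a')\le1-4\kappa$.
2. Every neighbor of $\pi_0(s)$ lies in a large class.
3. Every large class has at least $\kappa\sqrt N/2$ members $b$ with $\zeta(s,b)\ge1-\kappa$.

For (1), fix $a\ne a'$. The event $\pi_0(s)=a$ requires $a$ to have the largest noise among the actions other than $a'$. That requirement is independent of $\zeta(s,a')$, so
$$
\Pr[\zeta(s,a')>1-4\kappa\mid\pi_0(s)=a]\le4\kappa\,\frac N{N-1}.
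$$
A union bound over the $O(n)$ neighbors gives failure probability $O(1/n)$.

For (2), index the neighbors by an agent and a cyclic shift of its action. Each indexed neighbor is uniform on $\mathcal A^n$, and the small classes have total mass at most $\mathrm{poly}(n)/\sqrt N$.

For (3), the Chernoff bound gives failure probability at most $e^{-\kappa\sqrt N/8}$ per class.

*Step 2: a margin that holds for all targets.* Assume (1)–(3). Fix any round's target $y$, a state $s$, and a neighbor $a'$ of $\pi_0(s)$. At least $\kappa\sqrt N/2$ members $b$ of its class satisfy
$$
y(s,b)\ge y(s,a')+3\mu-\mu=y(s,a')+2\mu.
$$
Let $v(s)$ solve (3) for $\pi_0$. If $v(s)<y(s,a')+\mu$, the right side of (3) is at least $(\kappa\sqrt N/2-1)\mu$. The left side is at most $2W$. This is impossible for large $n$, so
$$
v(s)-y(s,a')\ge\mu.\tag{5}
$$

*Step 3: the policy never changes.* Suppose $\pi_0$ is the unique greedy policy of $\theta_{k-1}$, where $k\ge2$. Put $D=\operatorname{dist}(y_k,K_{\pi_0})$. Raising one entry per state shows that $D\le2W\sqrt{|\mathcal S|}$. The target update gives
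$$
\|y_k-y_{k-1}\|\le2W\tau\sqrt{|\mathcal S|N}.
$$
For small enough $c_0$, therefore,
$$
h:=\xi+2\|y_k-y_{k-1}\|\le\frac{\mu^2}{12W\sqrt{|\mathcal S|}}.
$$
Convergence in round $k-1$ and the triangle inequality imply
$$
\|Q(\theta_{k-1})-y_k\|^2\le(D+h)^2<D^2+\mu^2/2.
$$
If any greedy set changed during round $k$, Lemmas A.1(b) and A.2 together with (5) would give a point on the path with squared error at least $D^2+\mu^2/2$. This contradicts descent. Induction on $k$ completes the proof. ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Theorem 5.1

We check that (1)–(2) is a valid architecture and then follow the flow through three stages.

*Smoothness.* Where some $g_a$ is positive, $\hat a$ is locally constant. Where all $g_a$ vanish, $u<-4$, so the terms involving $\hat a$ vanish on a neighborhood. Hence $Q$ and all $Q_i$ are smooth.

*IGM.* At most one of $\beta_1(c),\beta_2(c),\beta_3(c),\rho(u)$ is positive, because $c\le3$ implies $u<-4$.

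- If $\beta_j(c)>0$, then $G=\{z_j\}$ and $Q(z_j)=u$ is maximal.
- If $\rho(u)>0$, then $G=\{\hat a\}$ and $Q(\hat a)=u$ is maximal.
- Otherwise $Q$ is constant.

*Completeness.* Let $f\ge0$ and let $a$ maximize $f$. Take $c=4$, set the scores of $a$ to $t>0$, and set all other scores to zero. As $t$ varies, $g_a$ takes every positive value, so we can arrange $u=f(a)$. Then $w(b)=\sqrt{f(a)-f(b)}$ gives $Q=f$. To represent tables with negative entries, subtract $\psi(c')$ from all entries of $Q$, where $c'$ is a new parameter initialized at $-1$. Its gradient is zero there, so we ignore it below.

Write $R(b)=T(b)-Q(b)$ and $L=\frac12\sum_bR(b)^2$.

*Stage 1: recording the order.* While $0\le c\le3$, we have $u<-4$, so $w$ stays at $\mathbf 1$ and every $R(b)\ge4$. Moreover,
$$
\partial_cQ(b)\ge e^{-c}-2\cdot e^{-3}/4\ge e^{-3}/2.
$$
Thus $\dot c=\sum_bR(b)\,\partial_cQ(b)$ is bounded below by a positive constant. The vector field is bounded in this region, so $c$ reaches $3$ in finite time.

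The scores $x_j$ move only while $c\in(j-1,j)$. During that interval, each of them starts at zero and solves
$$
\dot x_j(b)=\beta_j(c)\operatorname{sech}^2\!x_j(b)\,\Big(T(b)-u+\beta_j(c)-\beta_j(c)\tanh x_j(b)\Big).
$$
These scalar equations differ only in $T(b)$, and their right sides increase strictly with it. If $T(b)>T(b')$, the difference $x_j(b)-x_j(b')$ solves a linear equation with positive forcing and zero initial value. It is therefore positive at the end of the interval. Hence $g_{a^*}(x)>0$ when $c=3$.

*Stage 2: selecting the winner.* Since $\dot c>0$ at $c=3$, there is a slightly later time at which $c>3$, $g_{a^*}>0$, $w=\mathbf 1$, and $u=u_0<-4$. Starting from this value of $(c,x)$, define the curve
$$
\Gamma'(q)=\frac{\nabla u(\Gamma(q))}{\|\nabla u(\Gamma(q))\|^2},\qquad q\ge u_0.
$$
It satisfies $u(\Gamma(q))=q$. Both $c$ and $g_{a^*}$ increase along it. Since $\psi'\ge\psi$, we have $\|\nabla g_{a^*}\|\ge g_{a^*}$. Thus $\|\nabla u\|\ge\psi(c-3)g_{a^*}$ is bounded below by a positive constant along $\Gamma$. The curve has bounded speed, exists for all $q\ge u_0$, and has $\hat a=a^*$ throughout.

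Near this curve, $L$ depends on $(c,x)$ only through $u$. Put $m(q)=\|\nabla u(\Gamma(q))\|^2$. As long as $u\ge u_0$, the gradient flow is $(c,x)=\Gamma(u)$, where
$$
\dot u=m(u)\Big[R(a^*)+\sum_{b\ne a^*}R(b)\big(1-\rho'(u)w(b)^2\big)\Big],
\qquad
\dot w(b)=-2\rho(u)w(b)R(b)\quad(b\ne a^*).\tag{6}
$$
While $u\le-1$, every $R(b)\ge1$. So the weights remain in $(0,1]$ and $\dot u\ge Nm(u)/2$. Hence $u$ reaches $-1$ in finite time.

At $u=-1$ we have $\rho'(u)=0$ and $\dot u>0$, whatever the weights are. So $u$ never returns below $-1$, and the greedy set is $\{a^*\}$ from then on.

*Stage 3: fitting the payoffs.* Now $Q(a^*)=u$ and $Q(b)=u-w(b)^2$ for $b\ne a^*$. The loss is coercive in these variables and nonincreasing along (6), so the trajectory is bounded. By LaSalle's invariance principle, its limit points satisfy
$$
\sum_bR(b)=0,\qquad w(b)R(b)=0\quad(b\ne a^*).
$$
At such a point, let $Z=\{b\ne a^*:w(b)=0\}$. Then $u$ is the mean of $T$ over $Z\cup\{a^*\}$, and $w(b)^2=u-T(b)$ for the remaining $b$. There are finitely many such points and the limit set is connected, so the trajectory converges to one of them.

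Suppose $Z\ne\emptyset$ at the limit. Since $a^*$ is the unique maximizer, some $b\in Z$ has $T(b)<u$ there. Then $R(b)<0$ for all large times. By (6), $w(b)$ is always positive and is eventually increasing, which contradicts $w(b)\to0$. Therefore $Z=\emptyset$, and all residuals vanish at the limit. ∎

### B.2 Proof of Theorem 5.2

By induction, each perturbed target is nonnegative and almost surely has a unique maximizer at every state. Theorem 5.1 shows that $Q(\theta_k)$ equals this target. Hence
$$
\|V_k-V^*\|_\infty\le\big(1-\tau(1-\gamma)\big)\|V_{k-1}-V^*\|_\infty+\tau\epsilon_k.
$$
It follows that $V_k\to V^*$ and $Q(\theta_k)\to Q^*$. Once the error is below half the smallest positive action gap of $Q^*$, every maximizer of $Q(\theta_k)$ is optimal. By IGM, so is the decentralized greedy policy. ∎

## C Limitations and Discussions

**Continuity is necessary.** Run tabular Q-learning on the joint table, and let $Q_i$ indicate the $i$-th component of its lexicographically first maximizer. This satisfies IGM and converges almost surely. Its local Q-functions are discontinuous.

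**Training assumptions.** Theorems 4.1 and 4.2 require a smooth joint Q-function, which excludes ReLU and max kinks. The gap in Theorem 4.2 depends on the learner. Theorems 4.3 and 4.4 allow kinks, but they use uniform regression weights, zero initial bootstrap values, and convergence between target updates. Theorem 4.4 also needs a target update rate exponentially small in $n$.

**Updates that do not descend.** Stop-gradient rules, momentum, and large steps may increase the loss, and our theorems make no claim about them. Table 1 shows how large an increase any continuous trajectory must accept in order to change its policy.

**Nonlinear classes.** The monotonic games represented by QMIX do not form a linear space. Theorem 4.1 does not decide whether they can be learned almost surely.

**Cost of the construction.** The architecture of Section 5 is an existence result. It has $O(|\mathcal A|^n)$ parameters per state and uses exact gradient flow. We prove no convergence rate for it, and its guarantee does not extend to partial observability.
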